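# The noise spectrum and the optimal rate for sparse volatility matrix estimation in very high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a $p$-dimensional Itô process observed with noise at $n$ time points, the minimax rate for a sparse integrated volatility matrix is known to depend on $n$ through $n^{-1/4}$. This paper determines how far that rate can be improved when the noise is correlated across coordinates. We take the noise to be Gaussian and serially independent. Its covariance matrix is unknown, with delocalized eigenvectors and eigenvalues at most $ph_1\ge ph_2\ge\cdots$, where $\sum h_j$ is bounded. The process has bounded spot variances and a bounded market price of risk. For every such spectrum, the minimax rate over row-wise $\ell_q$ balls of size $\pi_n$ is $\pi_n(\log p/N)^{(1-q)/2}$ under all matrix $\ell_w$ norms, where

$$N+\sum_{j}\frac{N^2h_j}{1+N^2h_j}=n .$$

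This holds whenever the rate is bounded, $\log p=o(n^{1/3})$ and $p\ge n^4\pi_n\log p$. For exogenous volatility with spectral norm at most $\pi_n$, the factor $n^4$ can be replaced by $n^2$. With $r$ noise factors of equal strength, $N^{-1/2}$ has order $n^{-1/2}$ at $r=n/2$, order $n^{-1/3}$ at $r=n$ and order $n^{-1/4}$ at $r=2n$. We also show that an unknown noise covariance and a coordinatewise bounded drift can each cost a power of $n$.

## 1. Introduction

High-frequency measurements of a large random system are commonly described by an Itô process plus measurement errors. The errors of different coordinates often have common sources, such as market-wide order flow in asset prices or shared interference in a sensor array. This paper studies what such dependence is worth for estimating the volatility matrix.

For a single coordinate with Gaussian noise, the best possible rate is $n^{-1/4}$ [Gloter and Jacod (2001)]. It is attained by the multi-scale estimator [Zhang (2006)] and by pre-averaging [Jacod et al. (2009)]. In fixed dimension, the other coordinates can improve the asymptotic variance [Bibinger et al. (2014)]. Large sparse volatility matrices were studied by Wang and Zou (2010). Tao, Wang and Zhou (2013) found the minimax rate $\pi_n(n^{-1/4}\sqrt{\log p})^{1-q}$, which corresponds to an effective sample size of $\sqrt n$. Their model permits any cross-sectional dependence in the noise, but their lower bound uses independent noise, and their estimator treats each pair of coordinates separately. Later work covers heavy tails [Shin, Kim and Fan (2023)], estimation of the noise covariance [Chang et al. (2024)] and factor models for the noise [Bollerslev, Meddahi and Nyawa (2019); Li, Chen and Linton (2021)]. To our knowledge, the dependence of the minimax rate on the spectrum of the noise has not been determined.

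We determine it for Gaussian, serially independent noise with delocalized eigenvectors, when the market price of risk is bounded and $p$ exceeds a power of $n$. The precise requirements are conditions A1–A4 below. The effective sample size is the number $N$ defined in the abstract, which ranges from order $\sqrt n$ to $n$. In particular, $n^{-1/4}$ can be improved exactly when $\sum_{j>n}h_j\to0$. The improvement is available even if every coordinate carries noise of order one. Our estimator first cancels the noise in each coordinate by a ridge regression on the cross-section, then pre-averages and thresholds. It does not need to know the spectrum.

The lower bound has three steps. First, we draw the noise loadings at random and reveal the noise factors. A linear transformation in time then gives independent Gaussian vectors with random noise levels. Second, we bound the information in these vectors by a multiple of $N$. This bound must be accurate within a critical window of width $n^{2/3}$ in the number of factors. Third, we prove a sparse covariance lower bound for arbitrary noise levels.

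Several ideas come from neighboring problems. The reduction to independent, nonidentically distributed vectors extends that of Tao, Wang and Zhou (2013), and the sparse prior is a variant of the one in Cai and Zhou (2012). Kotekal and Gao (2023) showed that equicorrelated errors can make sparse mean estimation easier. Equations like the one defining $N$ govern the risk of ridge regression [Hastie et al. (2022); Cheng and Montanari (2024)]. We obtain the ridge bound needed here from the Gaussian min-max theorem [Gordon (1988); Thrampoulidis, Oymak and Hassibi (2014)].

Section 2 describes the model and the estimator, and Section 3 gives the upper bounds. Section 4 gives the matching lower bound. Section 5 works out examples and treats a known noise covariance and a general drift. The proofs are in Section 6 and two appendices.

## 2. Volatility matrix estimation

### 2.1. The model set-up

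Let $B$ be a $p$-dimensional Brownian motion for a filtration $(\mathcal F_t)$, and let

$$dX(t)=\mu_t\,dt+\sigma_t^T\,dB_t,\qquad t\in[0,1],$$

with $\mu$ and $\sigma$ predictable. Put $\gamma(t)=\sigma_t^T\sigma_t$. The target is $\Gamma=\int_0^1\gamma(t)\,dt$, and the data are

$$Y_s=X(s/n)+\varepsilon_s,\qquad s=1,\dots,n. \tag{1}$$

The vectors $\varepsilon_s$ are i.i.d. $N(0,H)$ and independent of $\mathcal F_1$. The matrix $H$ is unknown.

A *spectrum* is a sequence $h_1\ge\dots\ge h_p\ge0$ with $\sum_jh_j\le\kappa^2$, where $\kappa>0$ is fixed. It may depend on $n$. Define $N=N(h)$ as the unique positive solution of

$$N+d_h(N^2)=n,\qquad d_h(t)=\sum_{j=1}^p\frac{th_j}{1+th_j}. \tag{2}$$

Since $d_h(t)\le\kappa^2t$, we have $\sqrt n/(1+\kappa)\le N\le n$ for large $n$.

### 2.2. Estimator

For an integer $K\le n/4$, split $\{1,\dots,n\}$ into consecutive blocks $I_1,\dots,I_K$ of size $\lfloor n/K\rfloor$ or $\lceil n/K\rceil$. Let $\bar Y_k$ be the mean over $I_k$, and let

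$$S_k=\sum_{s\in I_k}(Y_s-\bar Y_k)(Y_s-\bar Y_k)^T .$$

For $2\le k\le K-2$, define

$$U_k=\bar Y_{k+1}-\bar Y_k,\qquad V_k=\bar Y_{k+2}-\bar Y_{k-1},\qquad P_k=\Big(I+\frac Kp\sum_{l\notin\{k-1,\dots,k+2\}}S_l\Big)^{-1}.$$

The estimator at scale $K$ is

$$\tilde\Gamma^K=\frac12\sum_{k=2}^{K-2}P_k\,(U_kV_k^T+V_kU_k^T)\,P_k . \tag{3}$$

With $P_k=I$, this is the autocovariance correction of Zhou (1996) applied to block means. The vector $P_ke_i$ can be viewed as a portfolio consisting of coordinate $i$ and small positions in the others. These positions offset the noise of coordinate $i$ and add little volatility.

We choose the scale by the method of Lepskii (1990). Let $K_0=\lfloor\sqrt n/(4+4\kappa)\rfloor$, and let $\mathcal K$ consist of the numbers $2^jK_0\le n/4$, $j\ge0$. Put $\varpi_K=\hbar\sqrt{\log p/K}$ for a constant $\hbar$. Let $\hat K$ be the largest $K\in\mathcal K$ such that

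$$\max_{i,j}|\tilde\Gamma^K_{ij}-\tilde\Gamma^{K'}_{ij}|\le2\varpi_{K'}\quad\text{for all }K'\in\mathcal K\text{ with }K'\le K .$$

Clip the entries of $\tilde\Gamma^{\hat K}$ to $[-1,1]$. Then soft-threshold them at the smallest common level for which the result satisfies the sparsity bound (5) below. Call the result $\hat\Gamma$.

## 3. Asymptotic theory

We write $|x|$ for the Euclidean norm and $\|A\|_w$ for the operator norm on $\ell_w$. The Frobenius norm is $\|A\|_F$, the largest absolute entry is $\|A\|_{\max}$, and $\preceq$ is the positive semidefinite order. Fix $c_0\ge24$, $c_1\ge0$ and $0\le q<1$.

**A1.** The ordered eigenvalues of $H$ satisfy $\lambda_j(H)\le ph_j$, and $\max_iH_{ii}\le\kappa^2$. For every interval $J$, the spectral projection $E_J=1_J(H)$ satisfies

$$\max_i\,(E_J)_{ii}\le c_0\,(\operatorname{tr}E_J+\log p)/p. \tag{4}$$

**A2.** We have $\gamma_{ii}(t)\le1$ for all $i,t$, and $\mu_t=\sigma_t^T\theta_t$ for a predictable process with $|\theta_t|\le c_1$.

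**A3.** For a number $\pi_n\ge3$, and with $0^0=0$, almost surely

$$\max_i\sum_{j}|\Gamma_{ij}|^q\le\pi_n. \tag{5}$$

**A4.** We have $\log p=o(n^{1/3})$, and one of the following holds.

- (a) $p\ge n^4\pi_n\log p$.
- (b) $p\ge n^2\pi_n\log p$, the pair $(\sigma,\theta)$ is independent of $B$, and $\|\gamma(t)\|_2\le\pi_n$ for all $t$.

Let $\mathcal P_q(\pi_n,h)$ denote the class of models (1) satisfying A1–A3, restricted as in A4(b) when that alternative is used.

Condition (4) prevents a few coordinates from having private noise that the others cannot reveal. It holds for multiples of the identity and for all circulant matrices. By Lemma 12 it also holds with high probability for Gaussian factor loadings. The process $\theta$ in A2 is the market price of risk, and Theorem 7 shows that a bound on each coordinate of the drift would not suffice. Under A4(a), the volatility may be arbitrarily rough and may depend on the past of $X$. Conditions A2 and A3 imply $\|\Gamma\|_2\le\|\Gamma\|_1\le\pi_n$.

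**Theorem 1.** *Assume A1–A4. For every $\beta>0$ there is a constant $\hbar_\beta$, depending only on $\beta,\kappa,c_0,c_1$, such that for large $n$ and all $K_0\le K\le N/4$,*

$$\mathbb P\Big(\|\tilde\Gamma^K-\Gamma\|_{\max}>\hbar_\beta\sqrt{\log p/K}\Big)\le p^{-\beta}.$$

**Theorem 2.** *Assume A4 and fix $\hbar\ge\hbar_2$. There is a constant $C^*$ such that for large $n$, every spectrum $h$ and every $1\le w\le\infty$,*

$$\sup_{\mathcal P_q(\pi_n,h)}\mathbb E\|\hat\Gamma-\Gamma\|_w^2\le C^*\pi_n^2\Big(\frac{\log p}{N(h)}\Big)^{1-q}.$$

**Remark 1.** The estimator uses $(\pi_n,q)$ but not $h$. If $h$ is known, one can instead take $K=\lfloor N/4\rfloor$ and threshold at $\varpi_K$. The same bound then holds without knowledge of $(\pi_n,q)$.

## 4. Optimal convergence rate

**Theorem 3.** *Suppose that $p\ge n^2$ and $\log p=o(n^{1/3})$, and fix $\aleph>0$. There is $C_*>0$ such that for large $n$, every $1\le w\le\infty$ and every spectrum $h$ with*

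$$\pi_n\{\log p/N(h)\}^{(1-q)/2}\le\aleph, \tag{6}$$

*we have*

$$\inf_{\check\Gamma}\sup_{\mathcal P_q(\pi_n,h)}\mathbb E\|\check\Gamma-\Gamma\|_w^2\ge C_*\pi_n^2\Big(\frac{\log p}{N(h)}\Big)^{1-q}.$$

*The bound already holds over the models with zero drift and constant volatility.*

**Remark 2.** Under A4 and (6), Theorems 2 and 3 give the minimax rate for each spectrum, and $\hat\Gamma$ attains all these rates simultaneously. For $h_j=\kappa^2/p$ we recover the rate of Tao, Wang and Zhou (2013). In that case (6) is weaker than their condition on $\pi_n$ by a factor $\log p$.

**Remark 3.** Our range of $p$ is narrower than theirs, and our upper bound does not cover their non-Gaussian or serially dependent noise. Some restriction on $p$ is necessary. If $p\le n/2$, then (2) gives $N\ge n/2$ even for independent noise, where $n^{-1/4}$ cannot be improved. We do not determine the rate outside A4.

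### 4.1. Model transformation

Take $X(0)=0$, $\mu=0$ and $\gamma(t)\equiv\Gamma$. Let $j_0=\lceil\log p\rceil$. Let $\Lambda_0$ be diagonal, with $j$th entry $h_j/9$ for $j>j_0$ and zero otherwise. Let $G$ ($p\times p$) and $F$ ($p\times n$) be independent standard Gaussian matrices, and set

$$(\varepsilon_1,\dots,\varepsilon_n)=G\Lambda_0^{1/2}F,\qquad H=G\Lambda_0G^T. \tag{7}$$

Given $G$, this is model (1). By Lemma 12, $H$ satisfies A1 with probability tending to one.

Now condition on $F$ instead of $G$. The rows of the noise matrix are then i.i.d. $N(0,\Omega)$, where $\Omega=F^T\Lambda_0F$. Put $\Sigma_{ss'}=\min(s,s')/n$. The $p\times n$ data matrix $Y$ is Gaussian, with

$$\operatorname{Cov}(Y_{is},Y_{js'})=\Gamma_{ij}\Sigma_{ss'}+1(i=j)\,\Omega_{ss'}.$$

Write $\Sigma^{-1/2}\Omega\Sigma^{-1/2}=O\operatorname{diag}(a_1,\dots,a_n)O^T$ with $O$ orthogonal. The columns of $Y\Sigma^{-1/2}O$ are independent, with laws

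$$N(0,\Gamma+a_lI),\qquad l=1,\dots,n. \tag{8}$$

For later use, the eigenvalues of $\Sigma$ are

$$s_l=\Big\{4n\sin^2\frac{(2l-1)\pi}{4n+2}\Big\}^{-1}\le\frac{3n}{l^2}. \tag{9}$$

### 4.2. Lower bound

The following bound for (8) depends on the noise levels only through $\sum_l(1+a_l)^{-2}$.

**Theorem 4.** *Let $p\ge n^2$, $M\le n$ and $\pi_n(\log p/M)^{(1-q)/2}\le\aleph$. For large $n$ there is a prior on positive definite matrices with unit diagonal satisfying (5) that has the following property. Whenever $a_l\ge0$ and $\sum_l(1+a_l)^{-2}\le M$, every estimator based on (8) satisfies*

$$\mathbb P\Big\{\|\check\Gamma-\Gamma\|_w\ge c\,\pi_n(\log p/M)^{(1-q)/2}\Big\}\ge\frac18,\qquad1\le w\le\infty .$$

*Here $c>0$ depends only on $q$ and $\aleph$.*

**Proposition 5.** *If $\log p=o(n^{1/3})$, there is $C\ge1$, depending only on $\kappa$, such that for large $n$ the noise levels of Section 4.1 satisfy*

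$$\mathbb P\Big\{\sum_l(1+a_l)^{-2}\le CN(h)\Big\}\ge\frac38 .$$

## 5. Examples and the role of the conditions

### 5.1. The effective sample size

Throughout this subsection $p\ge n^2$. Let $\delta_n=\sum_{j>n}h_j$. Then

$$N/\sqrt n\to\infty\quad\text{if and only if}\quad\delta_n\to0. \tag{10}$$

Indeed, $d_h(t)\ge(nth_n+t\delta_n)/(1+th_n)$ and $d_h(N^2)<n$, so $N^2\delta_n<n$. Conversely, Jensen's inequality for the first $n$ terms of $d_h$ gives

$$(1+\kappa^2N^2/n)^{-1}\le N/n+\delta_nN^2/n .$$

If $\delta_n\to0$, this prevents $N^2/n$ from being bounded along any subsequence.

*Polynomial decay.* Let $h_j=j^{-\alpha}$ with $\alpha>1$. Then $d_h(t)\asymp t^{1/\alpha}$ for $1\le t\le n^2$, and hence

$$N^{-1/2}\asymp n^{-\min(\alpha,2)/4}.$$

Thus every exponent in $(1/4,1/2]$ occurs.

*Factors of equal strength.* Let $h_j=1/r$ for $j\le r$ and $h_j=0$ otherwise. Equation (2) becomes $(N+r-n)(N^2+r)=r^2$. Since $N^2\ge n/2$, this gives

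$$N\asymp\begin{cases}n-r,& r\le n-n^{2/3},\\[2pt] n^{2/3},&|r-n|\le n^{2/3},\\[2pt] \sqrt{nr/(r-n)},& r\ge n+n^{2/3}.\end{cases}$$

So $N^{-1/2}\asymp n^{-1/3}$ in the critical window.

*Factors plus independent noise.* If $h_j=\delta^2/p$ for all $j>n/2$, then $N\asymp\min(n,\sqrt n/\delta)$, whatever the leading eigenvalues are.

### 5.2. Known noise covariance

In fixed dimension, knowledge of a nonsingular noise covariance does not change the rate. Here such knowledge can remove the effect of the noise altogether.

**Theorem 6.** *Assume A1–A3 and $\log p=o(n^{1/3})$. Suppose that $\sum_{j>r}h_j\le1/n$ for some integer $r$ with $n\le r\le p/(n\pi_n)$. If $H$ is known, there is an estimator such that for large $n$,*

$$\mathbb E\|\check\Gamma-\Gamma\|_w^2\le C\pi_n^2(\log p/n)^{1-q},\qquad1\le w\le\infty .$$

For example, take $2n$ factors of equal strength, and assume A4 and (6). The effective sample size is $n$ when $H$ is known, but only of order $\sqrt n$ when it is not.

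### 5.3. General drift

A bounded drift is harmless in fixed dimension, and also in the model of Tao, Wang and Zhou (2013). However, small drifts in many coordinates can accumulate in a portfolio that cancels the noise. The next result shows that no estimator avoids this effect.

**Theorem 7.** *Let $p\ge n$, $\log p=o(n^{1/3})$ and $\sqrt n\le r\le p$. Let $h_j=\kappa^2/r$ for $j\le r$ and $h_j=0$ otherwise. For large $n$ there is a matrix $H$ satisfying A1 such that, even with $H$ known,*

$$\inf_{\check\Gamma}\sup\mathbb E(\check\Gamma_{11}-\Gamma_{11})^2\ge c\min\Big\{n^{-1/4},\frac r{n\log^2p}\Big\}^2 .$$

*The supremum is over constant diagonal volatility matrices with entries in $[1/2,1]$ and deterministic drifts with $|\mu_i(t)|\le1$ for all $i,t$.*

For $r=n/2$ and $p$ polynomial in $n$, such drifts therefore move the rate from $n^{-1/2}$, up to a logarithm, back to $n^{-1/4}$.

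## 6. Proofs

The constants $c,C$ may change from line to line and do not depend on $n,p,\pi_n$ or $h$. For a standard Gaussian vector $g$ and $A\succeq0$, with probability at least $1-2e^{-z}$,

$$|g^TAg-\operatorname{tr}A|\le2\|A\|_F\sqrt z+2\|A\|_2\,z \tag{11}$$

[Laurent and Massart (2000)].

### 6.1. Proofs of Theorems 1, 2 and 6

Write $U\prec V$ if for every $\beta>0$ there is $C$ such that $\mathbb P(U>CV)\le p^{-\beta}$ for large $n$, uniformly over the class. This relation is preserved under maxima over polynomially many (in $p$) indices.

We may assume that $\mu=0$. Indeed, Girsanov's theorem gives an equivalent measure $\mathbb Q$ under which $X$ has no drift, with $\mathbb E_{\mathbb Q}(d\mathbb P/d\mathbb Q)^2\le e^{c_1^2}$. Hence $\mathbb P(A)\le C\,\mathbb Q(A)^{1/2}$ for every event $A$. The pathwise conditions are unchanged, as are the law and the independence of the noise. Under A4(b), conditioning on $(\sigma,\theta)$ shows that the $\mathbb Q$-Brownian motion is independent of $\sigma$.

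We use two martingale bounds. Let $\mathcal M$ be a continuous local martingale in a Euclidean space, started at zero. Suppose that $\operatorname{tr}\langle\mathcal M\rangle_1\le v$, where $v$ is known at the starting time. By Itô's formula, $\cosh(\lambda|\mathcal M|)\exp(-\lambda^2\operatorname{tr}\langle\mathcal M\rangle/2)$ is a supermartingale; compare Pinelis (1994). So, conditionally on the past,

$$\mathbb P(|\mathcal M_1|\ge x)\le2e^{-x^2/(2v)},\qquad\text{and hence}\qquad|\mathcal M_1|^2\prec v\log p. \tag{12}$$

Next, consider at most $K$ adapted variables $Z_k$ with $\mathbb P(|Z_k|>x/K\mid\text{past})\le Ce^{-cx}$. Since $\log p=o(K_0)$, Bernstein's inequality gives, for $K\ge K_0$,

$$\Big|\sum_k\{Z_k-\mathbb E(Z_k\mid\text{past})\}\Big|\prec\sqrt{\log p/K},\qquad\Big|\sum_kZ_k\Big|\prec1. \tag{13}$$

Let $\xi_k$ and $\eta_k$ be the contributions of $X$ to $U_k$ and $V_k$. Let $\psi_k(t)$ be the proportion of $s\in I_k$ with $s/n\ge t$. Then

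$$\xi_k=\int\phi_k\,dX,\quad\eta_k=\int\bar\phi_k\,dX,\qquad\phi_k=\psi_{k+1}-\psi_k,\quad\bar\phi_k=\psi_{k+2}-\psi_{k-1}.$$

Both weights take values in $[0,1]$ and vanish outside $J_k=(\min I_{k-1}/n,\max I_{k+2}/n]$. This interval has length at most $5/K$. The intervals $J_k$ with $k$ in a fixed residue class modulo 4 are disjoint.

Let $\mathcal G$ be generated by $\mathcal F_1$ and all within-block deviations $\varepsilon_s-\bar\varepsilon_k$, $s\in I_k$. Each $P_k$ is $\mathcal G$-measurable.

**Proposition 8.** *Assume A2, $\log p=o(n^{1/3})$ and $K_0\le K\le n/4$. Let $u_{ik}$ be $\mathcal G$-measurable vectors such that, uniformly in $i$ and $k$,*

$$u_{ik}^THu_{ik}\prec n/K^2, \tag{14}$$

$$\sum_k\big[\{(u_{ik}-e_i)^T\xi_k\}^2+\{(u_{ik}-e_i)^T\eta_k\}^2\big]\prec\log p/K. \tag{15}$$

*Then*

$$\max_{i,j}\Big|\sum_k(u_{ik}^TU_k)(u_{jk}^TV_k)-\Gamma_{ij}\Big|\prec\sqrt{\log p/K}.$$

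**Proposition 9.** *Assume A1–A4 and $K_0\le K\le N/4$. Then $u_{ik}=P_ke_i$ satisfies (14) and (15).*

Both propositions are proved in Appendix I. Together they give Theorem 1.

*Proof of Theorem 2.* Let $K_*$ be the largest element of $\mathcal K$ not exceeding $N/4$, so that $K_*>N/8$. With probability at least $1-1/p$, Theorem 1 gives $\|\tilde\Gamma^K-\Gamma\|_{\max}\le\varpi_K$ for all $K\in\mathcal K$ with $K\le K_*$. On this event $\hat K\ge K_*$, and therefore

$$\|\tilde\Gamma^{\hat K}-\Gamma\|_{\max}\le\epsilon:=3\varpi_{K_*}.$$

Clipping preserves this bound. Soft thresholding at level $\epsilon$ would give entries of absolute value at most $|\Gamma_{ij}|$, and these satisfy (5). So the chosen level is at most $\epsilon$, and $\|\hat\Gamma-\Gamma\|_{\max}\le2\epsilon$. Since both matrices satisfy (5),

$$\sum_j|\hat\Gamma_{ij}-\Gamma_{ij}|\le(2\epsilon)^{1-q}\sum_j|\hat\Gamma_{ij}-\Gamma_{ij}|^q\le2\pi_n(2\epsilon)^{1-q}.$$

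Off the event, $\|\hat\Gamma-\Gamma\|_1\le2\pi_n$, which contributes at most $4\pi_n^2/p$ to the risk. Finally, $\|A\|_w\le\|A\|_1$ for symmetric $A$ by the Riesz–Thorin theorem.

For Remark 1, use the same argument with $\hbar\ge\hbar_3$ and the bound $2p$ off the good event. ∎

*Proof of Theorem 6.* In (3), take $K=\lfloor n/4\rfloor$ and replace every $P_k$ by $R=(I+nrH/p)^{-1}$. Then $\operatorname{tr}(I-R)\le d_h(nr)\le2r$.

Integrating (4) over level sets gives

$$p\,[\varphi(H)]_{ii}\le c_0\{\operatorname{tr}\varphi(H)+\log p\} \tag{16}$$

for every monotone or unimodal $\varphi:[0,\infty)\to[0,1]$. Hence $(I-R)_{ii}\le Cr/p$, and

$$(RHR)_{ii}=\frac p{nr}(R-R^2)_{ii}\le\frac Cn .$$

This is (14). For (15), stack the variables $e_i^T(I-R)\xi_k$ and $e_i^T(I-R)\eta_k$ into one vector martingale. The trace of its quadratic variation is at most $8\pi_n|(I-R)e_i|^2\le C/n$, so (12) applies. Now use Proposition 8, and clip and threshold as in Theorem 2. ∎

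### 6.2. Proofs of Theorems 3 and 4

*Proof of Theorem 4.*

*Step 1: Construct the prior.* Choose $0<\upsilon\le1/4$ with $\upsilon^{1-q}\aleph\le1/4$, and put

$$\epsilon=\upsilon\sqrt{\log p/M},\qquad k=\lfloor(\pi_n-1)\epsilon^{-q}/2\rfloor,\qquad g=\lfloor p/(2k)\rfloor,\qquad r=kg .$$

Then $\pi_n\epsilon^{1-q}\le1/4$, and consequently

$$\epsilon<1,\qquad k\ge\max(1,\pi_n\epsilon^{-q}/6),\qquad2k\epsilon\le1/4,\qquad k\le C\sqrt n\le Cp^{1/4}.$$

Divide the columns $r+1,\dots,2r$ into $k$ groups of size $g$. Choose sets $A_1,\dots,A_r$, each containing one column from each group, uniformly among all choices that use no column more than $2k$ times. Let $\omega_1,\dots,\omega_r$ be independent fair bits, independent of the sets. Define

$$\Gamma=I+\epsilon\sum_{i\le r}\omega_i\,(e_i1_{A_i}^T+1_{A_i}e_i^T).$$

This matrix satisfies (5), and $\|\Gamma-I\|_1\le1/4$.

*Step 2: Reduce to testing one bit.* Estimate $\omega_i$ by the indicator that $\sum_{r<j\le2r}\check\Gamma_{ij}\ge k\epsilon/2$. Let $\varrho$ be the proportion of errors. Applying $\check\Gamma-\Gamma$ to the indicator vector of the $r$ columns gives, for every $w$,

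$$\|\check\Gamma-\Gamma\|_w\ge\frac1r\sum_{i\le r}\Big|\sum_{r<j\le2r}(\check\Gamma_{ij}-\Gamma_{ij})\Big|\ge\varrho k\epsilon/2 .$$

It suffices to show that every test of $\omega_i$ has error probability at least $1/4$. For then $\mathbb E\varrho\ge1/4$, so $\mathbb P(\varrho\ge1/8)\ge1/8$.

*Step 3: Bound the chi-square divergence.* Condition on $(\omega_j,A_j)_{j\ne i}$. In each group, at most $r/(2k)=g/2$ columns are used $2k$ times. The elements of $A_i$ are independent and uniform on the remaining columns of their groups.

Let $\Delta$ be the value of $\Gamma-I$ when $\omega_i=0$, and put $t_l=(1+a_l)^{-1}$. After rescaling, observation $l$ has covariance $I+t_l(\Gamma-I)$. Centered Gaussian densities $f_j$ whose covariances $\Sigma_j$ are within $1/4$ of $I$ in spectral norm satisfy

$$\int\frac{f_1f_2}{f_0}=\det\{I-\Sigma_0^{-1}(\Sigma_1-\Sigma_0)\Sigma_0^{-1}(\Sigma_2-\Sigma_0)\}^{-1/2}.$$

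Let $A,A'$ be independent copies of $A_i$. Row and column $i$ of $\Delta$ vanish, so the divergence of the mixture under $\omega_i=1$ from the law under $\omega_i=0$ is given by

$$1+\chi^2=\mathbb E\prod_l\{1-t_l^2\epsilon^2\,1_A^T(I+t_l\Delta)^{-1}1_{A'}\}^{-1}.$$

The entries of $(I+t_l\Delta)^{-1}$ are bounded in absolute value by those of $\Xi=\sum_{j\ge0}\Delta^j$. This matrix is symmetric and nonnegative, with row sums at most 2. So $b=\Xi1_A$ has entries in $[0,2]$, with sum at most $2k$. Since $(1-x)^{-1}\le e^{2|x|}$ for $|x|\le1/4$,

$$1+\chi^2\le\mathbb E\exp\Big(\lambda\sum_{j\in A'}b_j\Big),\qquad\lambda=2M\epsilon^2\le\frac{\log p}8 .$$

By convexity, $e^{\lambda b_j}\le1+b_jp^{1/4}/2$. Averaging over the at least $g/2$ available columns in each group gives

$$1+\chi^2\le\exp(2kp^{1/4}/g)\le\exp(8k^2p^{-3/4})\to1 .$$

The total variation distance therefore tends to zero, uniformly in the conditioning. ∎

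*Proof of Theorem 3.* Draw $\Gamma$ from the prior of Theorem 4 with $M=\min(CN,n)$, where $C$ comes from Proposition 5. Draw the noise independently as in (7). Conditioning on $F$ shows that every estimator has loss at least $c\pi_n(\log p/N)^{(1-q)/2}$ with probability at least $3/64$. By Lemma 12, intersecting with the event that $H$ satisfies A1 lowers this probability by $o(1)$. Hence some model in the class has such a loss with probability at least $1/32$. ∎

### 6.3. Proof of Theorem 7

By Lemma 12 and Bernstein's inequality, some realization of $H$ in (7) satisfies A1 together with

$$H_{11}\ge\kappa^2/10,\qquad\max_{j\ne1}|H_{1j}|\le C\sqrt{\log p/r}.$$

Fix this $H$ and put $\nu=He_1/H_{11}$. Let $\zeta\in\mathbb R^n$ be the noise sequence of the first coordinate. The noise matrix equals $\nu\zeta^T$ plus a matrix independent of $\zeta$.

Let $\epsilon=\upsilon\min\{n^{-1/4},r/(n\log^2p)\}$ for a small constant $\upsilon$. Let $Z\sim N(0,(1-\epsilon)\Sigma)$ and $D\sim N(0,\epsilon\Sigma)$ be independent. Let $D^+$ be the projection of $D$ on the eigenvectors of $\Sigma$ with index $l>\sqrt n$. We compare two hypotheses.

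- Under the first, $\gamma=I$ and there is no drift.
- Under the second, $\gamma=I-\epsilon e_1e_1^T$. The integrated drift is the linear interpolation of $(e_1-\nu)D_s^+$, with $D^+_0=0$. This is a mixture over deterministic drifts.

Since $\operatorname{Cov}(D^+)\preceq\epsilon\Sigma$, the increments of $D^+$ have variance at most $\epsilon/n$. Also, $\nu_1=1$. With probability tending to one, every coordinate of the drift is therefore bounded by

$$C\sqrt{\log p/r}\,\sqrt{\epsilon n\log n}\le1 .$$

Apart from an independent summand whose law is the same under both hypotheses, the two data matrices are

$$e_1(Z+D)^T+\nu\zeta^T\qquad\text{and}\qquad e_1(Z+D^+)^T+\nu(\zeta-D^+)^T .$$

It thus suffices to compare $(Z+D,\zeta)$ with $(Z+D^+,\zeta-D^+)$. In the eigenbasis of $\Sigma$, both consist of $n$ independent Gaussian pairs. Under the first hypothesis, pair $l$ has covariance $\operatorname{diag}(s_l,H_{11})$. Under the second, its covariance is

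$$\begin{pmatrix}(1-\epsilon)s_l&0\\0&H_{11}\end{pmatrix}\ \text{ if }l\le\sqrt n,\qquad\begin{pmatrix}s_l&-\epsilon s_l\\-\epsilon s_l&H_{11}+\epsilon s_l\end{pmatrix}\ \text{ if }l>\sqrt n .$$

In the latter case $s_l\le3$ by (9). The total Kullback–Leibler divergence is at most

$$C\epsilon^2\Big(\sqrt n+\sum_{l>\sqrt n}s_l\Big)\le C\epsilon^2\sqrt n\le C\upsilon^2 .$$

The two values of $\Gamma_{11}$ differ by $\epsilon$. Le Cam's inequality completes the proof, after discarding the event of probability $o(1)$ on which the drift is too large. ∎

## Appendix I: Proofs of Propositions 8 and 9

### I.1. Proof of Proposition 8

We have $\bar\phi_k=1$ wherever $\phi_k\ne0$. Hence the variables $\xi_{ki}\eta_{kj}-\int\phi_k\gamma_{ij}\,dt$ are martingale differences along each residue class modulo 4. By (12), they satisfy the tail condition of (13). Moreover, $\sum_k\phi_k=\psi_{K-1}-\psi_2$ lies in $[0,1]$ and equals one outside a set of length at most $5/K$. Therefore

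$$\Big|\sum_k\xi_{ki}\eta_{kj}-\Gamma_{ij}\Big|\prec\sqrt{\log p/K},\qquad\sum_k(\xi_{ki}^2+\eta_{kj}^2)\prec1 .$$

By (15) and the Cauchy–Schwarz inequality, both bounds remain true with $\alpha_k=u_{ik}^T\xi_k$ and $\beta_k=u_{jk}^T\eta_k$ in place of $\xi_{ki}$ and $\eta_{kj}$.

It remains to bound $\sum_k(\alpha_k\beta_k'+\alpha_k'\beta_k+\alpha_k'\beta_k')$, where

$$\alpha_k'=u_{ik}^T(\bar\varepsilon_{k+1}-\bar\varepsilon_k),\qquad\beta_k'=u_{jk}^T(\bar\varepsilon_{k+2}-\bar\varepsilon_{k-1}).$$

Given $\mathcal G$, the block means $\bar\varepsilon_k$ are independent $N(0,H/|I_k|)$. Within one residue class, all the variables $\alpha_k',\beta_k'$ are therefore conditionally independent centered Gaussians. By (14), their conditional variances are $\prec1/K$. The two linear sums are Gaussian with variance $\prec1/K$, and (13) applies to the sum of products. Each is $\prec\sqrt{\log p/K}$ in absolute value. ∎

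### I.2. A bound for ridge regression

For $\Lambda\succeq0$, write $|v|_\Lambda=|\Lambda^{1/2}v|$ and $R_t=(I+t\Lambda)^{-1}$.

**Lemma 10** (Gordon). *Let $W\in\mathbb R^{p\times m}$, $f\in\mathbb R^p$ and $g\in\mathbb R^m$ have independent standard Gaussian entries, and let $A(v,y)$ be continuous. For every real $c$,*

$$\mathbb P\Big[\inf_v\sup_y\{v^T\Lambda^{1/2}Wy+A(v,y)\}<c\Big]\le2\,\mathbb P\Big[\inf_v\sup_y\{|y|\,v^T\Lambda^{1/2}f+|v|_\Lambda\,g^Ty+A(v,y)\}\le c\Big].$$

*The same inequality holds with $\inf_y\sup_v$ on both sides.*

For compact index sets and invertible $\Lambda$, this is Theorem II.1(i) of Thrampoulidis, Oymak and Hassibi (2014), after a change of variables. A singular $\Lambda$ is handled by letting $\delta\downarrow0$ in $\Lambda+\delta I$. To remove compactness, first let the set in the supremum increase to the whole space. This limit commutes with the minimum over a compact set, by continuity and monotonicity. Then let the set in the infimum increase. Changing signs gives the corresponding upper-tail inequality for $\sup_y\inf_v$.

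**Lemma 11.** *Fix $x\in\mathbb R^{p\times m}$, $b\in\mathbb R^p$ and $a>0$. Put*

$$Z=x+\Lambda^{1/2}W,\qquad\hat v=(I+ZZ^T/a)^{-1}b .$$

*Let $D(t)=\operatorname{tr}(I-R_t)+at$, and let $T$ solve $D(T)=m$. Put $R=R_T$ and $\Phi=\operatorname{tr}(R-R^2)+aT$. Suppose that, for some $C_0\ge1$,*

$$\|x\|_F^2\le C_0ma,\qquad|x^Tb|^2\le C_0ma,\qquad\operatorname{tr}\{x^T(I-R)x\}\le C_0a, \tag{17}$$

$$b^T(I-R)b\le C_0m,\qquad b^T(R-R^2)b\le C_0\Phi. \tag{18}$$

*There are $c,C>0$, depending only on $C_0$, such that for $1\le z\le c\,\Phi^2/m$, with probability at least $1-Ce^{-z}$,*

$$|\hat v|_\Lambda^2\le Cm/T,\qquad b^T(b-\hat v)\le Cm .$$

*Proof.* The vector $\hat v$ minimizes

$$\mathcal E(v)=|v-b|^2+|Z^Tv|^2/a=\sup_y\{|v-b|^2+2v^TZy-a|y|^2\}.$$

The minimum equals $b^T(b-\hat v)$. Direct calculation shows that it is unchanged when the infimum and supremum are exchanged. We will bound this minimum from above and, for a suitable $\tau>0$, bound $\mathcal E(v)-\tau|v|_\Lambda^2$ from below. The auxiliary function in Lemma 10 is

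$$\Psi(v,y)=|v-b|^2+2v^Tu+2|v|_\Lambda\,g^Ty-a|y|^2,\qquad u=xy+|y|\Lambda^{1/2}f .$$

With $L(t)=b^T(I-R_t)b$, every vector $u$ satisfies

$$\min_v\{|v-b|^2+t|v|_\Lambda^2+2v^Tu\}=L(t)+2b^TR_tu-u^TR_tu. \tag{19}$$

*Step 1: Preliminary bounds.* Note that $aT\le\Phi\le m$. We use the two values $t_+=2T$ and $t_-=T/(160C_0)$. Comparing eigenvalue by eigenvalue, and using (18), gives

$$D(t_+)\ge m+\Phi/2,\qquad D(t_-)\le m-\Phi/2,\qquad L(t_+)-L(t_-)\le C\Phi. \tag{20}$$

For $t\in\{t_-,t_+\}$, the same comparison gives $I-R_t\preceq2(I-R)$ and $b^T(R_t-R_t^2)b\le C\Phi$. For these $t$, define

$$\zeta=x^TR_tb,\qquad\omega=b^TR_t\Lambda^{1/2}f,\qquad\nu=x^TR_t\Lambda^{1/2}f,\qquad\hat D=f^T(I-R_t)f+at .$$

By (17) and (18),

$$|\zeta|^2\le2|x^Tb|^2+2L(t)\operatorname{tr}\{x^T(I-R_t)x\}\le Cma .$$

Since $tR_t\Lambda R_t=R_t-R_t^2$, we also have $t\,\mathbb E\omega^2\le C\Phi$ and $t^2\,\mathbb E|\nu|^2\le Cat\le Cm$.

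Let $g'$ be the projection of $g$ on the orthogonal complement of the $\lceil z\rceil$ leading right singular vectors of $x$. On that complement, $x$ has squared operator norm at most $\|x\|_F^2/z$. We have $\sqrt{mz}\le\sqrt c\,\Phi$. So for small $c$, (11) shows that with probability at least $1-Ce^{-z}$ the following hold for both values of $t$:

$$\max\Big\{\big||g|^2-m\big|,\ \big||g'|^2-m\big|,\ |\hat D-D(t)|,\ 2t|\nu|\Big\}\le\Phi/16,$$

$$t\omega^2\le Cz\Phi,\qquad(g^T\zeta)^2+(g'^T\zeta)^2\le Czma,\qquad|xg'|^2\le5C_0ma .$$

We work on this event in Steps 2 and 3.

*Step 2: Upper bound.* Take $t=t_+$. Use $2|v|_\Lambda\,g^Ty\le t|v|_\Lambda^2+(g^Ty)^2/t$, apply (19), and drop the term $-y^Tx^TR_txy$. This gives

$$t\{\inf_v\Psi-L(t)\}\le2t\zeta^Ty+2t|y|\omega-(\hat D-2t|\nu|)|y|^2+(g^Ty)^2 .$$

Let $y_\perp$ be the component of $y$ orthogonal to $g$. Then

$$(g^Ty)^2=|g|^2(|y|^2-|y_\perp|^2),\qquad\zeta^Ty\le|y|\frac{|g^T\zeta|}{|g|}+|\zeta||y_\perp| .$$

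By (20), $\hat D-2t|\nu|-|g|^2\ge\Phi/4$. Maximizing separately over $|y|$ and $|y_\perp|$, we obtain

$$\sup_y\inf_v\Psi-L(t_+)\le\frac{4t}\Phi\Big(|\omega|+\frac{|g^T\zeta|}{|g|}\Big)^2+\frac{t|\zeta|^2}{|g|^2}\le C(z+\Phi)\le C\Phi. \tag{21}$$

*Step 3: Lower bound.* Take $t=t_-$. Given $v$, put $\rho=|v|_\Lambda$ and choose $y=t\rho\,g'/|g'|^2$. Then $2\rho\,g^Ty=2t\rho^2$, so (19) gives

$$\Psi(v,y)\ge L(t)+2b^TR_tu+t\rho^2-u^TR_tu-a|y|^2 .$$

Here

$$u^TR_tu+a|y|^2\le\frac{t\rho^2}{|g'|^2}\Big(\frac{t|xg'|^2}{|g'|^2}+2t|\nu|+\hat D\Big).$$

The first term in parentheses is at most $10C_0at\le\Phi/16$. By (20), the whole parenthesis is at most $|g'|^2-\Phi/4$. Also,

$$|b^TR_tu|\le\frac{t\rho}{|g'|}\Big(\frac{|g'^T\zeta|}{|g'|}+|\omega|\Big)\le C\rho\sqrt{tz\Phi/m}.$$

With $\tau=t_-\Phi/(16m)$, we conclude that for every $v$,

$$\sup_y\Psi(v,y)-\tau\rho^2\ge L(t_-)+\tau\rho^2-C\rho\sqrt{\tau z}\ge L(t_-)-Cz. \tag{22}$$

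*Step 4: Conclusion.* Lemma 10 transfers (21) and (22) to $\mathcal E$. With probability at least $1-Ce^{-z}$,

$$L(t_-)-Cz+\tau|\hat v|_\Lambda^2\le\mathcal E(\hat v)\le L(t_+)+C\Phi\le Cm .$$

By (20), $\tau|\hat v|_\Lambda^2\le C\Phi$, that is, $|\hat v|_\Lambda^2\le Cm/T$. ∎

### I.3. Proof of Proposition 9

Fix $i$ and $k$. In each block used by $P_k$, apply an orthonormal basis of contrasts to the observations. This gives $P_k=(I+ZZ^T/a)^{-1}$ as in Lemma 11, with

$$\Lambda=H/p,\qquad a=1/K,\qquad n\ge m\ge n-K-5n/K\ge n/2 .$$

Here $W$ is independent of $\mathcal F_1$, and $x$ is $\mathcal F_1$-measurable. Let $\Delta_s$ be the increment of $X$ from the first time point of the block containing $s$ to time $s/n$. Then

$$p\,xx^T\preceq\sum_s\Delta_s\Delta_s^T, \tag{23}$$

where $s$ ranges over the blocks used by $P_k$. Take $b=\sqrt p\,e_i$, so that $\hat v=\sqrt p\,u_{ik}$.

*Step 1: The sizes of $T$ and $\Phi$.* If $K^2\ge3n$, then $N\ge4K$ gives

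$$D(K^2)\le d_h(N^2)+K\le n-3K\le m,$$

and so $T\ge K^2$. Otherwise, $T\ge m/(1+\kappa^2)\ge cK^2$. In both cases,

$$T\ge cK^2,\qquad\Phi\ge T/K\ge cK .$$

If $aT\ge m/2$, then $\Phi\ge m/2$. If not, then $\operatorname{tr}(I-R)\ge m/2$, and the Cauchy–Schwarz inequality gives

$$m^2/4\le\operatorname{tr}(T\Lambda)\operatorname{tr}(R-R^2)\le\kappa^2T\Phi\le\kappa^2K\Phi^2\le C\Phi^3 .$$

Thus $\Phi\ge cn^{2/3}$ always, and $\log p=o(\Phi^2/m)$.

*Step 2: The hypotheses of Lemma 11.* Condition (18) follows from (16). For (17), group the indices $s$ by their position within a block. There are at most $2n/K$ positions, and for each position the increments $\Delta_s$ cover disjoint time intervals.

For a fixed position, (13) gives $\sum\Delta_{sj}^2\prec1$, uniformly in $j$. By (23), $\|x\|_F^2+|x^Tb|^2\prec n/K$.

Again for a fixed position, stack the vectors $(I-R)^{1/2}\Delta_s$ into one martingale. The trace of its quadratic variation is at most $\operatorname{tr}\{(I-R)\Gamma\}\le n\pi_n$. By (12), (23) and A4,

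$$\operatorname{tr}\{x^T(I-R)x\}\prec\frac nK\cdot\frac{n\pi_n\log p}p\le\frac1K .$$

Now apply Lemma 11 conditionally on $\mathcal F_1$, with $z$ a large multiple of $\log p$. Writing $\Pi_k=I-P_k$, we get

$$u_{ik}^THu_{ik}=|\hat v|_\Lambda^2\prec n/K^2,\qquad|\Pi_ke_i|^2\le(\Pi_k)_{ii}\prec n/p. \tag{24}$$

This proves (14). We prove (15) for $\xi_k$; the argument for $\eta_k$ is identical. The increments $\Delta_s$ in (23) all lie outside $J_k$.

*Step 3: Proof of (15) under A4(b).* Condition on $\sigma$, the noise, and the increments of $B$ outside $J_k$. Then $\Pi_k$ is fixed, and $\xi_k$ is centered Gaussian with covariance at most $(5\pi_n/K)I$. By (24),

$$\sum_k(e_i^T\Pi_k\xi_k)^2\prec\frac{n\pi_n\log p}p\le\frac1n .$$

*Step 4: Proof of (15) under A4(a).* Since $0\preceq\Pi_k\preceq KZZ^T$,

$$(e_i^T\Pi_k\xi_k)^2\le2K(\Pi_k)_{ii}\,\big(|W^T\Lambda^{1/2}\xi_k|^2+|x^T\xi_k|^2\big).$$

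Conditioning on $\mathcal F_1$ gives $|W^T\Lambda^{1/2}\xi_k|^2\prec n|\xi_k|_\Lambda^2$. Stacking the vectors $\Lambda^{1/2}\xi_k$ and using $\operatorname{tr}(\Lambda\Gamma)\le\kappa^2\pi_n$ in (12) gives

$$\sum_k|\xi_k|_\Lambda^2\prec\pi_n\log p .$$

The vectors $\Delta_s$ and $\xi_k$ are stochastic integrals over disjoint intervals, and each has squared norm $\prec p\log p/K$. Given the earlier one, their inner product is the terminal value of a martingale. Its quadratic variation is at most $\pi_n$ times the squared norm of the earlier vector. Thus $(\Delta_s^T\xi_k)^2\prec\pi_np\log^2p/K$, and (23) gives

$$|x^T\xi_k|^2\prec n\pi_n\log^2p/K .$$

Combining these bounds with (24),

$$\sum_k(e_i^T\Pi_k\xi_k)^2\prec\frac{n^2K\pi_n\log^2p}p\le\frac{\log p}K .\qquad\blacksquare$$

## Appendix II: The random noise model

### II.1. The prior on the noise covariance

**Lemma 12.** *The matrix $H$ in (7) satisfies A1 with probability tending to one as $p\to\infty$, uniformly in $h$.*

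*Proof.* With probability at least $1-e^{-p/2}$ we have $\|G\|_2\le3\sqrt p$. On this event, $\lambda_j(H)\le ph_j$ for all $j$.

Since $h_j\le\kappa^2/j$, we have $\|\Lambda_0\|_2\le\kappa^2/(9\log p)$. Also $\operatorname{tr}\Lambda_0\le\kappa^2/9$. By (11) with $z=2\log p$, with probability at least $1-2/p$,

$$\max_iH_{ii}\le(5+2\sqrt2)\kappa^2/9<\kappa^2 .$$

Finally, the law of $H$ is unchanged under conjugation by an independent uniform orthogonal matrix. A diagonal entry of a uniformly rotated projection of rank $k$ is distributed as $\sum_{j\le k}g_j^2/|g|^2$. By (11), it exceeds $(4k+24\log p)/p$ with probability at most $2p^{-4}+2e^{-cp}$. There are $p$ diagonal entries and at most $p^2$ distinct nonzero projections $E_J$. A union bound gives (4). ∎

### II.2. Proof of Proposition 5

Let $L_0=\lceil N+j_0+100\sqrt n\rceil$, so that $N\le L_0\le CN$. If $L_0>n/2$, the claim follows from $\sum_l(1+a_l)^{-2}\le n$. Otherwise put $m=n-L_0\ge n/2$, and write $R_t=(I+t\Lambda_0)^{-1}$. By (2),

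$$\operatorname{tr}(I-R_{9N^2})\ge n-N-j_0\ge m+100\sqrt n .$$

So there is $T\le9N^2$ for which $E=I-R_T$ has trace $m+100\sqrt n\le n$.

By the rotation invariance of $F$, we may take $\Sigma=\operatorname{diag}(s_1,\dots,s_n)$. Let $\Sigma'$ and $\Omega'$ be the principal submatrices on the last $m$ indices. The matrix $\Omega'$ is almost surely invertible, because $\Lambda_0$ has rank greater than $m$. Cauchy's interlacing theorem and (9) give

$$\sum_l(1+a_l)^{-2}\le L_0+\operatorname{tr}(\Sigma'\Omega'^{-1}),\qquad\operatorname{tr}\Sigma'\le3n/L_0. \tag{25}$$

*Step 1: One diagonal entry of $\Omega'^{-1}$.* Write the last $m$ columns of $F$ as $(f_0,W)$. Then

$$\frac1{(\Omega'^{-1})_{11}}=\inf_y|\Lambda_0^{1/2}(f_0+Wy)|^2=\inf_y\sup_v\{2v^T\Lambda_0^{1/2}(f_0+Wy)-|v|^2\}.$$

Apply Lemma 10 conditionally on $f_0$. In the auxiliary problem, use

$$2|v|_{\Lambda_0}\,g^Ty\ge-T|v|_{\Lambda_0}^2-|g|^2|y|^2/T$$

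and maximize over $v$. The auxiliary value is then at least

$$\frac1T\inf_{\rho\ge0}\{(f_0+\rho f)^TE(f_0+\rho f)-\rho^2|g|^2\}. \tag{26}$$

Each of $f_0^TEf_0$, $f_0^TEf$, $f^TEf$ and $|g|^2$ has variance at most $2n$. Put $\delta=100\sqrt n/3$. By Chebyshev's inequality, all four lie within $\delta$ of their means, except with probability at most $0.0072$. In that case, the expression in braces in (26) is at least

$$m+2\delta-2\delta\rho+\delta\rho^2\ge m+\delta .$$

Therefore $\mathbb P\{(\Omega'^{-1})_{11}>T/m\}\le0.0144$.

*Step 2: The trace of $\Omega'^{-1}$.* The law of $\Omega'$ is orthogonally invariant. So $(\Omega'^{-1})_{11}$ has the law of $g^T\Omega'^{-1}g/|g|^2$, where now $g\in\mathbb R^m$ is an independent standard Gaussian vector. Given $\Omega'$, the Paley–Zygmund inequality shows that the numerator is at least $\operatorname{tr}(\Omega'^{-1})/2$ with probability at least $1/12$. Also $\mathbb P(|g|^2>2m)\to0$. Hence, for large $n$,

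$$\mathbb P\{\operatorname{tr}(\Omega'^{-1})>4T\}\le13\times0.0144<1/4 .$$

*Step 3: Conclusion.* Given the eigenvalues of $\Omega'$, orthogonal invariance shows that $\operatorname{tr}(\Sigma'\Omega'^{-1})$ has mean $\operatorname{tr}(\Sigma')\operatorname{tr}(\Omega'^{-1})/m$. When $\operatorname{tr}(\Omega'^{-1})\le4T$, this mean is at most $24T/L_0\le216N$. By Markov's inequality, $\operatorname{tr}(\Sigma'\Omega'^{-1})\le432N$ with probability at least $3/8$. The proposition now follows from (25). ∎
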